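\documentclass[reprint, amsmath, amssymb, aps]{revtex4-1}

\usepackage{mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\IPC}{\mathrm{IPC}}
\newcommand{\Qeta}{\mathbf{Q}_{\eta}}
\newcommand{\Qxi}{\mathbf{Q}_{\xi}}
\newcommand{\Qxit}{\tilde{\mathbf{Q}}_{\xi}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\XXt}{\tilde{\boldsymbol{X}}}
\newcommand{\DD}{\boldsymbol{D}}
\newcommand{\VV}{\boldsymbol{V}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\sig}{\tilde{\sigma}}

\begin{document}
\title{A Note on Noise as a Target in Reservoir Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the bound of Polloreno, Wang and Tezak \cite{PWT} on the Information Processing Capacity (IPC) of a noisy reservoir. We add the reservoir's own noise to the list of targets and count the capacity it uses up. This takes Bessel's inequality and a one-variable regression, and works unchanged for every signal rank.
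\end{abstract}

\maketitle

\section{Reservoir Computation}\label{sec:reservoirs}

A reservoir computer is a dynamical system that is driven by random inputs $\boldsymbol{U}(t)$ and observed through $n$ real outputs $\XX(t)=(x_1(t),\dots,x_n(t))^T$. It estimates a target by a \emph{readout} $\ww^T\XX$, where $\ww\in\mathbb{R}^n$ is a vector of weights. We drop the time argument and take all random variables to be square integrable, with
\begin{equation}
(a,b)\coloneqq\mathbb{E}[ab],\qquad \|a\|^2\coloneqq(a,a).
\end{equation}
The expectation is over the inputs and any randomness in the reservoir.

Following Dambre et al.~\cite{Dambre}, the \emph{capacity} for a target $z\neq0$ is
\begin{equation}\label{eq:capacity}
C[z]=1-\min_{\ww}\frac{\|z-\ww^T\XX\|^2}{\|z\|^2}.
\end{equation}
As in the derivation in \cite{PWT}, expectations stand for long-time averages. Let $\mathcal{Y}$ be the Hilbert space of fading memory functions, that is, mean-square limits of functions of finitely many recent inputs. For an orthonormal basis $y_1,y_2,\dots$ of $\mathcal{Y}$, the information processing capacity is
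\begin{equation}\label{eq:ipc}
\IPC=\sum_{\ell}C[y_\ell].
\end{equation}
The result of \cite{Dambre} is that $\IPC\le n$. Although Eq.~\eqref{eq:ipc} involves only functions of the input, Eq.~\eqref{eq:capacity} makes sense for any random variable $z\ne0$, and we will use this freedom.

\section{Reservoir Computation with Noise}\label{sec:noise}

When the reservoir is noisy, the input history no longer determines the outputs. We keep the notation of \cite{PWT}: $\langle a\rangle$ is the average over the noise, meaning the conditional expectation given the input history, and an overline is the average over inputs. By the definition of conditional expectation, the noise part $\Delta a\coloneqq a-\langle a\rangle$ satisfies
\begin{equation}\label{eq:orthogonal}
(\Delta a,f)=0\quad\text{for every function $f$ of the inputs.}
\end{equation}
We need nothing else about the noise.

Write $\Qeta\coloneqq\overline{\langle\XX\rangle\langle\XX\rangle^T}$ and $\Qxi\coloneqq\overline{\langle\Delta\XX\Delta\XX^T\rangle}$. Let $\Qeta=\VV\DD\VV^T$ have rank $\tilde n$, with $\VV$ orthogonal and $\DD$ diagonal, positive entries first. The normalized outputs and their $n\times n$ noise covariance are
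\begin{equation}
\XXt\coloneqq(\DD^{\frac12})^{+}\VV^T\XX,\qquad
\Qxit\coloneqq\overline{\langle\Delta\XXt\Delta\XXt^T\rangle},
\end{equation}
where $+$ denotes the pseudo-inverse. This normalization makes
\begin{equation}\label{eq:normalized}
\overline{\langle\XXt\rangle\langle\XXt\rangle^T}
=\mathrm{diag}(\underbrace{1,\dots,1}_{\tilde n},0,\dots,0).
\end{equation}

The main result of \cite{PWT} is that, for any $\tilde n$,
\begin{equation}\label{eq:main}
\IPC\le\Tr\big((\II+\Qxit)^{-1}\big)=\sum_{k=1}^n\frac{1}{1+\sig_k^2}\le n,
\end{equation}
where $\sig_k^2\ge0$ are the eigenvalues of $\Qxit$. In particular, $\IPC=n$ forces $\Qxit=0$. Only the first inequality requires proof. For full signal rank, $\tilde n=n$, it was found independently, as an equality, by Hu et al.~\cite{Hu}.

The earlier proofs solve for the optimal readout and then evaluate a trace. Refs.~\cite{PWT,Hu,Kotoku} do this through the normal equations. Polloreno \cite{Innovation} uses a formula for the projector onto the readouts to obtain $\IPC=\Tr(\Qeta(\Qeta+\Qxi)^+)$, and expresses this trace through a generalized eigenvalue problem. When $\tilde n<n$, those eigenvalues need not be the $\sig_k^2$, so Eq.~\eqref{eq:main} takes a further argument.

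We avoid these computations by showing that the noise uses up \emph{at least} a certain part of the total capacity $n$. Any trial readout gives a lower bound on a capacity, so the optimal weights are never needed. The picture of noise competing with the input for capacity is not new \cite{Dambre,Kubota}. Ramachandran and Massar \cite[Prop.~4.1]{RM} use it to prove $\IPC<n$. Closest to this note, Ref.~\cite{Innovation} states it as a conservation law (Theorem~IV.4) and uses targets built from $\Delta\XX$ in simulations. Our contribution is the estimate \eqref{eq:cost}, which turns that picture directly into Eq.~\eqref{eq:main}.

\subsection{Proof}

We first repeat the argument of \cite{Dambre}. Let $e_1,\dots,e_r$, with $r\le n$, be an orthonormal basis of the space of readouts. By Pythagoras, a unit target $z$ has $C[z]=\sum_j(z,e_j)^2$. Bessel's inequality then gives, for \emph{any} orthonormal random variables $z_i$,
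\begin{equation}\label{eq:budget}
\sum_i C[z_i]=\sum_{j=1}^r\sum_i(z_i,e_j)^2\le r\le n.
\end{equation}

Let $\vv_1,\dots,\vv_n$ be orthonormal eigenvectors of $\Qxit$. Split the readout $\vv_k^T\XXt=s_k+\nu_k$ into its signal $s_k=\vv_k^T\langle\XXt\rangle$ and its noise $\nu_k=\vv_k^T\Delta\XXt$. Then $\|s_k\|\le1$ by Eq.~\eqref{eq:normalized}, and $(\nu_j,\nu_k)=\vv_j^T\Qxit\vv_k=\sig_k^2\delta_{jk}$. By Eq.~\eqref{eq:orthogonal}, $\nu_k$ is orthogonal to $s_k$ and to every $y_\ell$.

For $\sig_k>0$, estimate the unit target $\nu_k/\sig_k$ by the best multiple of the single readout $s_k+\nu_k$. This shows that
\begin{equation}\label{eq:cost}
C[\nu_k/\sig_k]\ge\frac{(\nu_k/\sig_k,\,s_k+\nu_k)^2}{\|s_k+\nu_k\|^2}
\ge\frac{\sig_k^2}{1+\sig_k^2}.
\end{equation}
These targets and the $y_\ell$ together form an orthonormal family, so Eq.~\eqref{eq:budget} gives
\begin{equation}
\IPC\le n-\sum_{k=1}^n\frac{\sig_k^2}{1+\sig_k^2}=\sum_{k=1}^n\frac{1}{1+\sig_k^2},
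\end{equation}
where the indices with $\sig_k=0$ subtract nothing. This proves Eq.~\eqref{eq:main} for every signal rank. \hfill$\square$

\subsection{Remarks}

It is noted in \cite{PWT}, without justifying the limit, that the bound is attained at full signal rank. The same trial readouts prove this if we aim them at the signal. Suppose that $\tilde n=n$ and that the averaged outputs have fading memory, $\langle x_k\rangle\in\mathcal{Y}$. The $s_k$ then lie in $\mathcal{Y}$ and are orthonormal by Eq.~\eqref{eq:normalized}. With $P$ the orthogonal projection onto $\mathcal{Y}$, Parseval's identity and Bessel's inequality give
\begin{equation}
\sum_\ell(y_\ell,e_j)^2=\|Pe_j\|^2\ge\sum_{k=1}^n(s_k,e_j)^2.
\end{equation}
Summing over $j$, and estimating $s_k$ by the best multiple of $s_k+\nu_k$, we obtain the reverse inequality
\begin{equation}
\IPC\ge\sum_{k=1}^nC[s_k]\ge\sum_{k=1}^n\frac{1}{1+\sig_k^2}.
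\end{equation}

We close with an example showing why $\tilde n<n$ needs care. Let the current input $u$ and a noise variable $\nu$ be independent and centered, with variances $1$ and $\sigma^2>0$, and take
\begin{equation}
x_1=u+\nu,\qquad x_2=\nu.
\end{equation}
Here $\Qeta=\mathrm{diag}(1,0)$ and $\Qxit=\mathrm{diag}(\sigma^2,0)$. The readouts are spanned by $u$ and $\nu$, so $\IPC=\sum_\ell(y_\ell,u)^2=1$. Eq.~\eqref{eq:main} gives the bound $1+1/(1+\sigma^2)$, which becomes tight as $\sigma\to\infty$. Keeping only the $\tilde n=1$ signal direction would give $1/(1+\sigma^2)$, which is less than the IPC. The second output carries no signal, but it cancels the noise in the first.

The extension to $\tilde n<n$ sketched in \cite{PWT} rests on the claim that the optimal weights are insensitive to noise outside the signal directions, and Eq.~(44) of \cite{Kotoku} keeps only those directions. The example shows that this reduction fails in general. The bound as stated in \cite{PWT}, with all $n$ terms, is nevertheless true by the proof above.

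\section{Acknowledgments}
This note owes the bound \eqref{eq:main} to \cite{PWT,Hu}, and Eq.~\eqref{eq:budget} with its proof to \cite{Dambre}. At full signal rank the $s_k$ are the eigentasks of Hu et al.~\cite{Hu}, who computed their capacities and observed that their noise parts are orthogonal.

\end{document}
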